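\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Asset selection with proportional transaction costs]{Asset selection in long-run risk-sensitive portfolio optimisation with proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

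\begin{document}

\begin{abstract}
We ask which assets are needed to attain the optimal long-run risk-sensitive growth rate in a log L\'evy market with random investment opportunities and no short selling, and how the answer depends on a proportional commission common to all assets. Whether a single asset suffices does not depend on the commission. Between two commission levels this is the only constraint: any two sets of at least two assets, even disjoint ones, are the optimal selections at any two given levels in some market with full support. More generally, the selection can be prescribed on finitely many disjoint compact sets of commissions, provided that the assets split into two groups which both meet every prescribed selection. This holds for every fixed risk parameter $\gamma\le0$ and every waiting time with an exponential moment. For the Kelly criterion, we also give two moment conditions which make an asset indispensable, one at all commissions and one at all high commissions. In a Black--Scholes example, raising the commission enlarges the selection from two assets to the whole market.

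\bigskip
\noindent\textbf{Keywords:} risk-sensitive criterion; proportional transaction costs; asset selection; shadow prices; L\'evy process

\bigskip
\noindent\textbf{MSC2020 subject classifications:} 91G10, 93E20, 90C40
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study the list of assets used by a long-run investor who pays a proportional commission $c\in[0,1)$ on every purchase and sale. We work in the model of \cite{JS}. The log-prices of the assets in $D=\{1,\ldots,d\}$ form a L\'evy process, short selling is excluded, and trades take place at the times $\tau_n$ of an independent renewal process. Writing $|x_n|$ for the wealth just before $\tau_n$, the investor maximises
\begin{equation}\label{eq:crit}
\liminf_{n\to\infty}\frac{1}{\E[\tau_n]}\,\frac1\gamma\ln\E\big[|x_n|^\gamma\big].
\end{equation}
Here $\gamma\le0$, and $\gamma=0$ stands for the Kelly criterion, based on $\E[\ln|x_n|]$. Let $\lambda_c(J)$ be the optimal value when only the assets in a non-empty set $J\subset D$ are available. We call $I$ the \emph{selection at $c$} if
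\begin{equation}\label{eq:sel}
\lambda_c(J)=\lambda_c(D)\iff J\supset I .
\end{equation}
Thus, all the assets outside $I$ can be dropped at no loss, while no asset in $I$ can. Our question is how the selection may vary with $c$. In particular, what does the selection of one investor tell us about that of an otherwise identical investor who pays a different commission?

For $c=0$ the problem is static and the selection is read from the Kuhn--Tucker conditions; see \citet[Chapter~16]{CT}, and \cite{HGB} for the case of one dominant asset. Fixed fees per security are a classical reason to hold few assets, see \cite{Bre}. With proportional costs, explicit solutions are available for two assets with diffusion dynamics; see \cite{TKA} and \cite{GGMS}. For horse races we refer to \cite{IC}, and for the gain from rebalancing between assets with equal growth rates to \cite{DES}. With more assets, the available results give conditions under which the solution stays in the interior. For example, \cite{JKO} treat cash and two stocks under a condition which holds for small spreads if the frictionless portfolio is long in all three assets.

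The closest reference is \cite{JS}, which builds on \cite{PS}. Proposition~3.16 there shows that the maximisers of the Bellman equation charge every asset if
\begin{equation}\label{eq:growth}
\frac{\E[R_j\ip{\pi}{R}^{\gamma-1}]}{\E[\ip{\pi}{R}^{\gamma}]}>t(c,\gamma)
\quad\text{for all $j$ and all portfolios $\pi$ with }\pi_j=0 .
\end{equation}
Here $R$ is the vector of gross returns between two opportunities, and the explicit threshold $t(c,\gamma)$ increases from $1$ to $\infty$ with $c$. As an alternative to \eqref{eq:growth}, Remark~3.18 there suggests deleting the unused assets from the model. We are not aware of earlier results on the possible ways in which the set of these assets can change with $c$. We obtain three results.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{One rule which ignores the commission.} A single asset attains the optimal value at some $c$ if and only if it does so at every $c$; see Theorem~\ref{th:single}. This is familiar for two assets with diffusion dynamics, cf.\ \cite{TKA}, and we prove it under the standing assumptions alone.

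\item \textbf{Indispensable assets for the Kelly criterion.} For $\gamma=0$, Theorem~\ref{th:kelly} shows that an asset $j$ satisfying \eqref{eq:growth} with the threshold $1$ cannot be dropped at any commission. For high commissions it is enough to test $j$ against geometric means of the other assets. Consequently, high costs may force the investor to hold more assets.

\item \textbf{Prescribed selections.} Our main result is Theorem~\ref{th:main}. Fix $\gamma\le0$ and a waiting time with an exponential moment. Let $C_1,\ldots,C_m\subset[0,1)$ be disjoint compact sets, and let each of $I_1,\ldots,I_m\subset D$ meet both parts of some fixed partition $D=A\cup B$. Then there is a log L\'evy market with full support whose selection is $I_k$ at every $c\in C_k$. If $m=2$, or if the sets $I_k$ have a common element, it follows that the rule in (1) is the only restriction; see Corollary~\ref{cor:class}. So, with three assets, an asset may leave and re-enter the portfolio any finite number of times as $c$ grows. With four assets, investors whose commissions differ by one basis point may have no asset in common.
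\end{enumerate}

The construction in (3) perturbs a market close to the horse race of \cite{IC}. To exclude assets we use shadow prices, as in \cite{CK} and \cite{KMK}, in the form of the supporting prices of von Neumann--Gale dynamics, see \cite{ES}. In spirit, the statement is related to the indeterminacy theorem of \cite{BM} for optimal growth models.

Section~\ref{S:prel} describes the model and recalls the Bellman equation. Section~\ref{S:rules} proves (1) and (2), and Section~\ref{S:main} proves (3). Section~\ref{S:ex} contains examples.

\section{Preliminaries}\label{S:prel}

We write $x\cdot y$ for the component-wise product, $|x|:=\sum_ix_i$ for $x\ge0$, and $\mathcal S_J:=\{\pi\in\R^J_+:|\pi|=1\}$. We regard $\R^J$ as a subspace of $\R^D$. The parameter $\gamma\le0$ is fixed. We set $u(t):=t^\gamma/\gamma$ for $\gamma<0$ and $u(t):=\ln t$ for $\gamma=0$, and we denote the certainty equivalent by $\M[X]:=u^{-1}(\E[u(X)])$. Jensen's inequality under the measure with density proportional to $X_0^\gamma$ gives
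\begin{equation}\label{eq:tangent}
\M[X]\le\M[X_0]^{1-\gamma}\,\E[X_0^{\gamma-1}X].
\end{equation}

Let $S(t)$ be the price vector and let $\tau_n:=\eta_1+\dots+\eta_n$. Set $R_{n,i}:=S_i(\tau_n)/S_i(\tau_{n-1})$. We write $R=(R_i)$ and $\eta$ for generic copies of $(R_{n,i})_i$ and $\eta_n$, and $r:=\ln R$. We use the following conditions.
\begin{enumerate}
\item[($\mathcal A1$)] (Increments). $\ln S$ is a L\'evy process.
\item[($\mathcal A2$)] (Waiting times). The $\eta_n$ are positive, i.i.d., integrable, and independent of $S$.
\item[($\mathcal A3$)] (Integrability). $\E\|r\|_\infty<\infty$ and $\E[e^{\gamma\min_ir_i}]<\infty$.
\item[($\mathcal A4$)] (Full support). For every $t>0$, the law of $S(t)/|S(t)|$ has support $\mathcal S_D$.
\end{enumerate}
These are the conditions of \cite{JS}, except that we need ($\mathcal A3$) only for our fixed $\gamma$. Conditions ($\mathcal A1$)--($\mathcal A3$) are assumed throughout.

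Let $\kappa:=(1+c)/(1-c)$ and $\C:=\{z\ge0:\max_iz_i\le\kappa\min_iz_i\}$. This cone is generated by the box $[1-c,1+c]^d$. Hence the budget set of a capital vector $x$ is
\begin{align}
\K(x)&:=\{y\ge0:|y|+c\|y-x\|_1\le|x|\}\nonumber\\
&\phantom{:}=\{y\ge0:\ip zy\le\ip zx\text{ for all }z\in\C\}.\label{eq:budget}
\end{align}
We use the same symbols in every submarket $J$. By \eqref{eq:budget}, we have $\K(x)+\K(x')\subset\K(x+x')$, and $\K(y)\subset\K(x)$ for $y\in\K(x)$. Also, $\K(x)$ contains every $y\ge0$ with $|y|\le|x|/\kappa$.

A strategy picks $y_n\in\K(x_n)$ from the information available at $\tau_n$, and then $x_{n+1,i}=y_{n,i}R_{n+1,i}$. Discarding capital is allowed, which does not change the optimal value. It is convenient to work with the growth factor
\[
g_c(J):=\exp\big(\lambda_c(J)\,\E[\eta]\big),
\]
which is non-decreasing in $J$. We rely on the following result.

\begin{theorem}[\citealp{JS}, Theorems 2.2 and 3.10]\label{th:JS}
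For every $J$ and $c$ there is a concave, positively homogeneous function $W$ on $\R_+^J$ with $|x|/\kappa\le W(x)\le|x|$ such that, with $g=g_c(J)$,
\begin{equation}\label{eq:Bell}
gW(x)=\max_{y\in\K(x)}\Phi(y),\qquad\Phi(y):=\M[W(y\cdot R)].
\end{equation}
Moreover, $\ln W$ is Lipschitz on $\mathcal S_J$ with the constant $c\kappa/(1-c)$.
\end{theorem}

The proof uses the market only through the law of $R$, and the integrability only at the given $\gamma$. So the theorem applies to any i.i.d.\ returns satisfying ($\mathcal A3$), and we use the notation $g_c(J)$ for such returns too.

The tower property gives the following \emph{comparison principle}. Suppose that $X_n$ is adapted and that $X_n/|x_n|$ is bounded away from $0$ and $\infty$. If the conditional certainty equivalent of $X_{n+1}/X_n$ is always at most (at least) $g'$, then the growth factor of the strategy is at most (at least) $g'$. As a first application, periods with no price change do not affect the selection.

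\begin{lemma}\label{lm:lazy}
Let $\theta\in(0,1]$. If the law $P$ of $R$ is replaced by $(1-\theta)\delta_{\mathbf 1}+\theta P$, then $u(g_c(J))$ is replaced by $(1-\theta)u(1)+\theta u(g_c(J))$.
\end{lemma}
\begin{proof}
Let $W$ solve \eqref{eq:Bell} for $P$. If $y\in\K(x)$, then $W(y)\le W(x)$, because $\K(y)\subset\K(x)$. If $y$ is a maximiser, then $gW(y)\ge\Phi(y)=gW(x)$, so equality holds. Hence the maximum of $(1-\theta)u(W(y))+\theta u(\Phi(y))$ over $\K(x)$ is $(1-\theta)u(W(x))+\theta u(gW(x))$. Thus $W$ solves \eqref{eq:Bell} for the new law with the stated constant, and the comparison principle applies.
\end{proof}

\section{Assets which cannot be dropped}\label{S:rules}

The results of this section rest on one observation. A small position held for a long time pays the commission only twice, while its expected relative value may grow exponentially.

Fix $J$, an asset $j\notin J$, a solution $W$ of \eqref{eq:Bell} for $J$, and a measurable maximiser. Let $(x_n)$ be the resulting capital process started at $x\ne0$, and set
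\[
L_n:=W(x_n)/W(x),\qquad Y_n:=R_{1,j}\cdots R_{n,j}/L_n .
\]
By \eqref{eq:Bell}, $(L_n/g^n)^\gamma$ is the density of a probability measure $\mathbb Q$.

\begin{lemma}\label{lm:side}
Suppose that there are $n$ and $M<\infty$ such that $\E_{\mathbb Q}[Y_n\wedge M]\ge2\kappa^3$ for all $x$. Then $g_c(J\cup\{j\})>g_c(J)$.
\end{lemma}
\begin{proof}
We trade in blocks of $n$ periods. At the start of a block, we convert the part $tx$ of the position into the amount $t|x|/\kappa$ of asset $j$, and we run the optimal strategy from $(1-t)x$. At the end, we convert asset $j$ into a multiple of $x_n$; this trade is merged with the first trade of the next block. Since $|x|\ge W(x)$ and $|x_n|\le\kappa W(x_n)$, we can reach $(1+tX)x_n$, where $X:=\kappa^{-3}(Y_n\wedge M)-1$. The variable $X$ is bounded and $\E_{\mathbb Q}[X]\ge1$. So, for a small $t>0$ independent of $x$,
\[
\M[L_n(1+tX)]=g^n\M_{\mathbb Q}[1+tX]\ge g^n(1+t/2).
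\]
Iterating over the blocks gives a growth factor of at least $g(1+t/2)^{1/n}$.
\end{proof}

\begin{theorem}\label{th:single}
Let $\gamma\le0$, $i\in D$, and $c\in[0,1)$. Then $\lambda_c(\{i\})=\lambda_c(D)$ if and only if $\E[R_jR_i^{\gamma-1}]\le\E[R_i^\gamma]$ for all $j\in D$. In particular, this property does not depend on $c$.
\end{theorem}
\begin{proof}
If the inequalities hold, then \eqref{eq:tangent} gives $\M[\ip\pi R]\le\M[R_i]$ for all $\pi\in\mathcal S_D$. We conclude by the comparison principle with $X_n=|x_n|$. If the inequality fails for some $j$, take $J=\{i\}$. Then $\E_{\mathbb Q}[Y_n]=(\E[R_jR_i^{\gamma-1}]/\E[R_i^\gamma])^n\to\infty$. By monotone convergence, Lemma~\ref{lm:side} applies.
\end{proof}

\begin{theorem}\label{th:kelly}
Let $\gamma=0$, $d\ge2$, $j\in D$, and $J:=D\setminus\{j\}$.
\begin{enumerate}[label=(\roman*)]
\item If $\E[R_j/\ip\pi R]>1$ for all $\pi\in\mathcal S_J$, then $\lambda_c(J)<\lambda_c(D)$ for all $c\in[0,1)$.
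\item If $\E[R_j/\prod_iR_i^{\pi_i}]>1$ for all $\pi\in\mathcal S_J$, then $\lambda_c(J)<\lambda_c(D)$ for all $c$ close enough to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $\mathbb Q=\mathbb P$, and $L_n\le\kappa|x_n|/|x|$.

(i) By monotone convergence and compactness, there are $M_0$ and $a>0$ such that $\E[(R_j/\ip\pi R)\wedge M_0]\ge e^a$ on $\mathcal S_J$. In each period, wealth grows by a factor of at most $\ip\pi R$, where $\pi$ is the vector of post-trade weights. Hence $\kappa Y_n$ dominates a product of $n$ truncated ratios, which is bounded by $M_0^n$ and has mean at least $e^{an}$. So Lemma~\ref{lm:side} applies.

(ii) For the same reason, there is $\ell$ such that the minimum over $\mathcal S_J$ of $\E[e^{r_j-\ip\pi r};\|r\|_\infty\le\ell]$ equals $e^a$ with $a>0$. Let $\pi^*$ be a minimiser. Let $\widetilde\E$ refer to i.i.d.\ returns with the density $e^{-a+r_j-\ip{\pi^*}r}1_{\{\|r\|_\infty\le\ell\}}$. The first-order conditions give $\widetilde\E[r_i]\le\bar r:=\widetilde\E\ip{\pi^*}r$ for $i\in J$. By the law of large numbers, we can fix $n_0$ such that $G:=\max_{i\in J}R_{1,i}\cdots R_{n_0,i}$ satisfies $\widetilde\E[\ln G]\le n_0(\bar r+a/4)$.

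By \eqref{eq:budget}, every $y\in\K(x)$ satisfies $y_i\le x_i+|x|/\kappa$. So, for log-returns bounded by $\ell$,
\[
|x_{n_0}|\le|x|\big(G+dn_0e^{\ell n_0}/\kappa\big).
\]
Consequently, if $\kappa$ is large, then $\widetilde\E\ln(|x_n|/|x|)\le n(\bar r+a/2)$ for all multiples $n$ of $n_0$. Let $\Omega_n$ be the event that the first $n$ log-returns are bounded by $\ell$. Changing the measure and using Jensen's inequality, we get
\[
\E[Y_n;\Omega_n]\ge\exp\big(an+\bar rn-\widetilde\E[\ln L_n]\big)\ge e^{an/2}/\kappa .
\]
Maximisers satisfy $|y|\ge|x|/\kappa$, so $Y_n$ is bounded on $\Omega_n$, uniformly in $x$. Again, Lemma~\ref{lm:side} applies.
\end{proof}

\section{Markets with prescribed selections}\label{S:main}

We start from a market with two groups of identical assets and add a perturbation of size $\varepsilon$. Its first-order effect depends on the commission through an integral transform with a large range. A first-order expansion then shows that the prescribed assets are needed. It cannot show that the other assets are useless, since this is an exact equality of two values. We therefore begin with a criterion for such an equality.

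\subsection{Supporting prices}

Set $\omega(R):=e^{(2-\gamma)\|r\|_\infty}$ and assume that $\E[\omega(R)]<\infty$. Fix $I\subset D$, and let $W,\Phi,g$ be as in Theorem~\ref{th:JS} for $I$. For $x\in\R^I_+\setminus\{0\}$, let
\[
Z(x):=\{z\in\C:\ip z\cdot\ge W\text{ on }\R^I_+,\ \ip zx=W(x)\},\qquad Z:=\bigcup_xZ(x),
\]
where $\C$ is the cone in $\R^I$. The bounds on $W$ give $Z\subset[1/\kappa,\kappa]^I$.

\begin{lemma}\label{lm:prices}
The sets $Z(x)$ are non-empty. For every $z\in Z$ there are $y\in\R^I_+$ and a Borel map $R\mapsto\zeta(R)\in Z(y\cdot R)$ such that $W(y)=1$, $\Phi(y)=g$, $z\in Z(y)$, and
\begin{equation}\label{eq:super}
\E[wR_i\zeta_i]\le z_i,\quad i\in I,\qquad\text{where }w:=g^{-\gamma}W(y\cdot R)^{\gamma-1}.
\end{equation}
\end{lemma}
\begin{proof}
We apply Lagrange duality to \eqref{eq:Bell} and \eqref{eq:budget}, with $y=0$ as a Slater point. It gives
\[
W(x)=\min\{\ip zx:z\in\C,\ \ip z\cdot\ge\Phi/g\text{ on }\R^I_+\}.
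\]
Thus $Z(x)$ is non-empty, convex and compact, and $W=\min_{z\in Z}\ip z\cdot$. By Danskin's theorem, the derivative of $W$ at $x$ in a direction $v\ge0$ is $W'(x;v)=\min_{z\in Z(x)}\ip zv$.

Let $z\in Z(x)$, where $W(x)=1$, and let $y$ be a maximiser at $x$. Then
\[
1=\Phi(y)/g\le W(y)\le\ip zy\le\ip zx=1 .
\]
So $z\in Z(y)$, and $\ip z\cdot$ touches $\Phi/g$ from above at $y$. Differentiating under the expectation, we obtain
\[
\E[w\,W'(y\cdot R;v\cdot R)]=\Phi'(y;v)/g\le\ip zv,\qquad v\in\mathcal S_I .
\]
The vectors $\E[wR\cdot\zeta]$, with $\zeta$ ranging over the Borel selections of $Z(y\cdot R)$, form a convex set, which is compact by the weak$^*$ compactness of the set of selections. By measurable selection, the left-hand side above is the minimum of $\ip\cdot v$ over this set. The minimax theorem now gives \eqref{eq:super}.
\end{proof}

\begin{lemma}\label{lm:excl}
Let $\chi_j$, $j\notin I$, be Borel functions on $Z$. Suppose that, for every $z\in Z$, the vector $\tilde z:=(z,(\chi_j(z))_{j\notin I})$ belongs to the cone $\C$ in $\R^D$ and that, for some $y,\zeta,w$ as in Lemma~\ref{lm:prices},
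\begin{equation}\label{eq:excl}
\E[wR_j\chi_j(\zeta)]\le\chi_j(z),\qquad j\notin I.
\end{equation}
Then $g_c(D)=g_c(I)$.
\end{lemma}
\begin{proof}
The function $\widetilde W(x):=\inf_{z\in Z}\ip{\tilde z}x$ is comparable to $|x|$ on $\R^D_+$. Let $x\in\R^D_+$, $y'\in\K(x)$, and $z\in Z$. Using \eqref{eq:tangent} with $X_0=W(y\cdot R)$, then \eqref{eq:super} and \eqref{eq:excl}, and finally \eqref{eq:budget}, we get
\[
\M[\widetilde W(y'\cdot R)]\le g\,\E[w\ip{\tilde\zeta}{y'\cdot R}]\le g\ip{\tilde z}{y'}\le g\ip{\tilde z}x .
\]
It remains to take the infimum over $z$ and to use the comparison principle.
\end{proof}

Both lemmas remain true if $W$ is multiplied by a positive constant.

\subsection{A market with two groups}

Until the end of Section~\ref{SS:pert}, we fix a partition $D=A\cup B$, disjoint compact sets $C_1,\ldots,C_m$ of commissions, and sets $I_1,\ldots,I_m$ which meet both $A$ and $B$. We parametrise the commission by $\kappa$ and regard the $C_k$ as subsets of an interval $[1,\bar\kappa]$, $\bar\kappa>1$.

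For $\sigma\in\{A,B\}$, let $\sigma'$ be the other group. The \emph{aggregate} of a capital vector $x$ is $\bar x:=(\sum_{i\in A}x_i,\sum_{i\in B}x_i)$. Prices and returns indexed by the groups are identified with vectors in $\R^D$ which are constant on each group.

Let the \emph{winner} $V$ be uniform on $\{A,B\}$, and let $\Delta$ be independent of $V$ and uniform on $[\delta,2\delta]$, where $\delta>0$ is small. Define
\begin{gather*}
R^0_V:=1,\qquad R^0_{V'}:=\Delta,\qquad z^\sigma_\sigma:=1,\qquad z^\sigma_{\sigma'}:=\kappa,\\
\Phi_0(\bar y):=\M[\ip{z^V}{\bar y\cdot R^0}],\qquad\bar y\in\R^2_+ .
\end{gather*}
The vector $z^\sigma\in\C$ values $\sigma$ at the bid and $\sigma'$ at the ask. A trade which only sells in $\sigma$, only buys in $\sigma'$, and preserves $\ip{z^\sigma}\cdot$ is self-financing.

Parametrise the segment $\ip{z^\sigma}{\bar y}=1$ by $\bar y_\sigma=p$ and $\bar y_{\sigma'}=(1-p)/\kappa$. On this segment,
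\begin{equation}\label{eq:G}
\ip{z^V}{\bar y\cdot R^0}=
\begin{cases}p+(1-p)\Delta,&V=\sigma,\\ p\kappa\Delta+(1-p)/\kappa,&V=\sigma'.\end{cases}
\end{equation}
So $\Phi_0$ has a unique maximiser $y^\sigma$ on it. Neither its parameter $p=p(\kappa)$ nor the value $g_0:=\Phi_0(y^\sigma)$ depends on $\sigma$. Let $\N$ be the cone spanned by $y^A$ and $y^B$, and let $\T_\sigma$ be the cone spanned by $y^\sigma$ and the unit vector of $\sigma$. Set
\[
s(\kappa):=\frac{\kappa^2p}{1-p},\qquad W_0(\bar x):=\frac1{g_0}\max_{\bar y\in\K(\bar x)}\Phi_0(\bar y).
\]
Finally, call a return vector $R$ \emph{decisive} with winner $V$ if $R_i\in[\frac34,\frac98]$ for $i\in V$ and $R_i\in[\frac\delta2,3\delta]$ for $i\in V'$.

\begin{lemma}\label{lm:base}
If $\delta$ is small enough, the following statements hold for all $\kappa\in[1,\bar\kappa]$.
\begin{enumerate}[label=(\roman*)]
\item We have $p\in(0,\frac35]$. The function $s$ is continuous and strictly increasing, $s(1)=1$, and $s(\kappa)>\kappa$ for $\kappa>1$.
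\item On $\N\setminus\{0\}$, the ratio $\partial_A\Phi_0/\partial_B\Phi_0$ lies in $[1/\kappa,\kappa]$, and it is an endpoint only on the rays through $y^A$ and $y^B$. The unique maximiser of $\Phi_0$ on $\K(\bar x)$ is $\bar x$ for $\bar x\in\N$, and $\ip{z^\sigma}{\bar x}y^\sigma$ for $\bar x\in\T_\sigma$. Moreover,
\[
\Phi_0/g_0\le W_0\le\ip{z^\sigma}\cdot .
\]
The first inequality is an equality exactly on $\N$, and the second one is an equality on $\T_\sigma$.
\item If $y\in\R^D_+$, $\bar y\in\N\setminus\{0\}$, $R$ is decisive, and $x=y\cdot R$, then $\bar x$ lies in the interior of $\T_V$. The point $y^+:=\ip{z^V}{\bar x}y^V$ satisfies $y^+_V\le\frac34\bar y_V$ and $y^+_{V'}\ge6\delta\bar y_{V'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:G}, the first-order condition for $p$ is
\[
\E\big[(p+(1-p)\Delta)^{\gamma-1}(1-\Delta)\big]
=\E\Big[\Big(p\kappa\Delta+\frac{1-p}\kappa\Big)^{\gamma-1}\Big(\frac1\kappa-\kappa\Delta\Big)\Big].
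\]
For $\delta=0$, it has the non-degenerate solution $p/(1-p)=\kappa^{\gamma/(1-\gamma)}\le1$, for which $s(\kappa)=\kappa^{1+1/(1-\gamma)}$. By the implicit function theorem, $p$ converges to this solution in $C^1[1,\bar\kappa]$ as $\delta\to0$. So $p\le\frac35$ and $s'>1$ for small $\delta$. Symmetry gives $p(1)=\frac12$.

(ii) The function $\Phi_0$ is smooth, positively homogeneous, and strictly concave on segments which do not lie in a ray. So the ratio of its partial derivatives strictly decreases in $\bar y_A/\bar y_B$. Since $\nabla\Phi_0(y^\sigma)=g_0z^\sigma$, the first claim follows. The proposed maximiser $\hat y$ belongs to $\K(\bar x)\cap\N$, and $z:=\nabla\Phi_0(\hat y)\in\C$ satisfies $\ip z{\hat y}=\ip z{\bar x}$. Hence $\Phi_0(\bar y)\le\ip z{\bar y}\le\ip z{\bar x}=\Phi_0(\hat y)$ on $\K(\bar x)$, with equality only at $\hat y$. The claims on $W_0$ follow from this and from $\Phi_0\le g_0\ip{z^\sigma}\cdot$.

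(iii) On $\N$, both ratios of the coordinates are at most $s(\kappa)/\kappa\le\frac32\bar\kappa$. Also,
\[
y^+_V\le\tfrac35\big(\tfrac98\bar y_V+3\bar\kappa\delta\bar y_{V'}\big),\qquad
y^+_{V'}\ge\tfrac3{10}\bar y_V/\bar\kappa .
\]
This gives both bounds for small $\delta$. They imply $\bar x_V\ge y^+_V$ and $0<\bar x_{V'}\le\frac12y^+_{V'}$, so $\bar x$ is interior to $\T_V$.
\end{proof}

We fix such a $\delta$ from now on.

\begin{lemma}\label{lm:unique}
Let $I$ meet both groups, and let the returns be $R^0$. Suppose that $W$ is continuous, positively homogeneous, positive on $\R^I_+\setminus\{0\}$, and satisfies \eqref{eq:Bell} with some constant $g$. Then $g=g_0$, and $W(x)$ is a constant multiple of $W_0(\bar x)$.
\end{lemma}
\begin{proof}
Put $\widehat W(x):=W_0(\bar x)$. The aggregates of the points of $\K(x)$ fill exactly $\K(\bar x)$. For $y\in\K(x)$, Lemma~\ref{lm:base}(ii),(iii) give
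\[
\M[\widehat W(y\cdot R^0)]\le\Phi_0(\bar y)\le g_0\widehat W(x),
\]
with equality throughout if and only if $\bar y$ maximises $\Phi_0$ on $\K(\bar x)$. Call such a trade \emph{efficient}.

Let $E_+$ and $E_-$ be the sets where $W/\widehat W$ is maximal and minimal, respectively. Comparing the two Bellman equations at points of these sets gives $g\le g_0$ and $g\ge g_0$. The cases of equality then show the following, for every $R$ in the support of $R^0$. If $x\in E_-$ and $y$ is any efficient trade, then $y\cdot R\in E_-$. If $x\in E_+$ and $y$ is a maximiser for $W$, then $y$ is efficient and $y\cdot R\in E_+$.

Using the second property twice, we find $y$ with $\bar y=y^A$ such that $y\cdot R\in E_+$ for all such $R$. Now start in $E_-$, let $B$ win $n$ times, and then let $A$ win $n$ times. After each step trade efficiently: sell the winning group pro rata, and buy the losing group in the proportions which $y$ has in that group. By Lemma~\ref{lm:base}(iii), each purchase at least doubles the capital of the losing group. So it at least halves the distance between the proportions in that group and those of $y$. Sales and returns do not change these proportions. Hence the direction of the final position tends to that of $y$ as $n\to\infty$. By continuity, $y\cdot R\in E_-$. Thus $E_+$ meets $E_-$, and $W/\widehat W$ is constant.
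\end{proof}

\subsection{Choice of the perturbation}

For a group $\Gamma$ and a continuous function $\varphi$ on $\{A,B\}\times[\delta,2\delta]$, set
\[
L_\Gamma\varphi(\kappa,\bar y):=g_0^{-\gamma}\,\E\big[\ip{z^V}{\bar y\cdot R^0}^{\gamma-1}z^V_\Gamma R^0_\Gamma\,\varphi(V,\Delta)\big].
\]
This is the marginal value of adding the relative return $\varphi$ to an asset in $\Gamma$. The next lemma, which is the source of the irregular behaviour, shows that it can depend on the commission in an essentially arbitrary way.

\begin{lemma}\label{lm:dense}
Let $b^A,b^B$ be continuous on $[1,\bar\kappa]$, with $b^A(1)=b^B(1)$. For every group $\Gamma$ and every $\beta>0$, there is $\varphi$ such that $|L_\Gamma\varphi(\kappa,y^\sigma)-b^\sigma(\kappa)|\le\beta$ for all $\kappa$ and $\sigma$.
\end{lemma}
\begin{proof}
Let $\nu_A,\nu_B$ be finite signed measures on $[1,\bar\kappa]$ such that
\[
\sum_\sigma\int L_\Gamma\varphi(\kappa,y^\sigma)\,\nu_\sigma(d\kappa)=0\quad\text{for all }\varphi .
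\]
By the Hahn--Banach theorem, it is enough to show that $\sum_\sigma\int b^\sigma d\nu_\sigma=0$.

Put $\tilde s(\kappa):=(1-p)/p=\kappa^2/s(\kappa)\le\kappa$. Up to factors depending only on $\kappa$, the two expressions in \eqref{eq:G} are $1+\tilde s\Delta$ and $1+s\Delta$. The term $z^V_\Gamma R^0_\Gamma$ equals $1$ or $\kappa\Delta$ and does not depend on $\sigma$. So, for each value of $V$, there are positive continuous functions $a_V,a'_V$ of $\kappa$ such that
\[
\int(1+t\Delta)^{\gamma-1}\mu_V(dt)=0\ \text{ for }\Delta\in[\delta,2\delta],\qquad
\mu_V:=\tilde s_*(a_V\nu_V)+s_*(a'_V\nu_{V'}),
\]
where the star denotes the image measure. By analyticity, the identity extends to a neighbourhood of $\Delta=0$. No binomial coefficient of $\gamma-1$ vanishes, so all the moments of the compactly supported measure $\mu_V$ are zero. Hence $\mu_A=\mu_B=0$.

Suppose that the largest point $\kappa^*$ of the supports of $\nu_A$ and $\nu_B$ exceeds $1$. The images under $\tilde s$ do not charge $(\kappa^*,\infty)$, so neither do the images under $s$. As $s$ is injective, $\nu_A$ and $\nu_B$ vanish on $\{s>\kappa^*\}$. This set is a neighbourhood of $\kappa^*$, by Lemma~\ref{lm:base}(i), which is a contradiction. So both measures are concentrated at $1$. There $y^A=y^B$, and $\varphi\equiv1$ gives $\nu_A=-\nu_B$. This concludes the proof.
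\end{proof}

To make several assets of one group useful at once, we add idiosyncratic risk. Let $\xi_i$, $i\in D$, be independent and uniform on $[\frac34,1]$, and independent of $(V,\Delta)$. Suppressing $\kappa$ in the notation, define
\begin{gather*}
H(y):=g_0^{-\gamma}\,\E\big[u(\ip{z^V}{y\cdot R^0\cdot\xi})-u(\ip{z^V}{y\cdot R^0})\big],\\
\Y^\sigma:=\{y\in\R^D_+:\bar y=y^\sigma\}.
\end{gather*}
On $\Y^\sigma$, the function $H$ is strictly concave and invariant under permutations within the groups. Let $M:=3+2\sup|\partial_iH(y)|$, where the supremum is over all $i$, $\kappa$, $\sigma$, and $y\in\Y^\sigma$.

For $\kappa\in C_k$, let $\hat y^\sigma\in\Y^\sigma$ spread the capital of each group $\Gamma$ equally over $I_k\cap\Gamma$. This point is the unique maximiser on $\Y^\sigma$ of
\[
F^*(y):=H(y)-H(\hat y^\sigma)-M\sum_{j\notin I_k}y_j .
\]
Indeed, moving capital into $I_k$ within a group increases $F^*$, and on the face of $I_k$ we use symmetry and strict concavity. By compactness, there is $\beta\in(0,1]$, independent of $k$, $\kappa$ and $\sigma$, such that $F^*(y)\le-3\beta$ whenever $y\in\Y^\sigma$ and $y_i=0$ for some $i\in I_k$.

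For $i\in D$ and $\kappa\in C_k$, put
\[
b_i^\sigma(\kappa):=-H(\hat y^\sigma)/|y^\sigma|-M1_{\{i\notin I_k\}} .
\]
These functions agree for $\sigma=A,B$ at $\kappa=1$, if they are defined there. As the $C_k$ are disjoint and compact, they have continuous extensions to $[1,\bar\kappa]$ with $b_i^A(1)=b_i^B(1)$. Let $\varphi_i$ be given by Lemma~\ref{lm:dense} for these functions and for the group $\Gamma(i)$ of $i$. For $i,j$ in the same group $\Gamma$, define
\begin{align*}
F(y)&:=H(y)+\sum_{l\in D}y_l\,L_{\Gamma(l)}\varphi_l(\kappa,\bar y),\\
\Xi_{ij}(y)&:=L_\Gamma(\varphi_j-\varphi_i)(\kappa,\bar y)+\partial_jH(y)-\partial_iH(y).
\end{align*}
Since $|y^\sigma|\le1$, we have $|F-F^*|\le\beta$ on $\Y^\sigma$. So, for $\kappa\in C_k$, $i\in I_k$, and $y\in\Y^\sigma$,
\begin{gather}
F(\hat y^\sigma)\ge-\beta,\qquad F(y)\le-2\beta\quad\text{if }y_i=0,\label{eq:F}\\
\Xi_{ij}(y)\le-1\quad\text{if }j\in\Gamma(i)\setminus I_k.\label{eq:Xi}
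\end{gather}

\subsection{Selections in the perturbed market}\label{SS:pert}

Let $Q_\varepsilon$ be the law of the vector which equals $(R^0_i(1+\varepsilon\varphi_i(V,\Delta)))_{i\in D}$ with probability $1-\varepsilon$, and $R^0\cdot\xi$ with probability $\varepsilon$. For small $\varepsilon$, this vector is decisive with winner $V$. To leave room for a L\'evy embedding, we consider any laws $P_\varepsilon$ of $R$ such that
\begin{equation}\label{eq:close}
\int\omega\,d|P_\varepsilon-Q_\varepsilon|=o(\varepsilon),\qquad\varepsilon\to0 .
\end{equation}
We treat $V$ as a function of $R$, setting $V:=A$ if $R$ is not decisive. In the next two propositions, the returns have the law $P_\varepsilon$.

\begin{proposition}\label{pr:needed}
For all small $\varepsilon$, we have $g_c(D\setminus\{i\})<g_c(I_k)$ for all $k$, $\kappa\in C_k$, and $i\in I_k$.
\end{proposition}
\begin{proof}
By Taylor's formula and \eqref{eq:close},
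\begin{equation}\label{eq:exp}
\E\big[u(\ip{z^V}{y\cdot R})\big]=u(\Phi_0(\bar y))+\varepsilon g_0^\gamma F(y)+o(\varepsilon),
\end{equation}
uniformly in $\kappa$, $\sigma$, and $y\ge0$ with $\ip{z^\sigma}y=1$. The first term is at most $u(g_0)$, with equality only on $\Y^\sigma$. By \eqref{eq:F} and compactness, for small $\varepsilon$ the whole expression is at most $u(g_0)-\frac32\beta\varepsilon g_0^\gamma$ whenever $y_i=0$. Let $V_n$ be the winner in period $n$. Trading cannot increase $X_n:=\ip{z^{V_n}}{x_n}$, so the comparison principle gives
\[
u(g_c(D\setminus\{i\}))\le u(g_0)-\tfrac32\beta\varepsilon g_0^\gamma .
\]

Now consider the strategy which always trades to the largest affordable multiple of $\hat y^{V_n}$. It uses only $I_k$, and its target proportions within the groups never change. By Lemma~\ref{lm:base}(iii), after a decisive return it only sells in the winning group and only buys in the other one. So this trade preserves $\ip{z^{V_n}}\cdot$. After any other return, the trade keeps at least the fraction $\kappa^{-2}$ of this quantity, and by \eqref{eq:close} such returns contribute $o(\varepsilon)$. Applying the comparison principle to $\ip{z^{V_n}}{y_n}$, and using \eqref{eq:exp} and \eqref{eq:F}, we get
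\[
u(g_c(I_k))\ge u(g_0)-\beta\varepsilon g_0^\gamma-o(\varepsilon).
\]
The two bounds give the claim.
\end{proof}

\begin{proposition}\label{pr:enough}
For all small $\varepsilon$, we have $g_c(I_k)=g_c(D)$ for all $k$ and $\kappa\in C_k$.
\end{proposition}
\begin{proof}
Suppose that the claim fails along a sequence $\varepsilon\to0$, for a fixed $I=I_k$ and commissions $\kappa_\varepsilon\to\kappa\in C_k$. We show that Lemma~\ref{lm:excl} applies along a subsequence, which is a contradiction. The objects of the unperturbed market below refer to the limit $\kappa$.

\medskip
\textsc{Step 1.} We identify the limiting prices. Let $W_\varepsilon,\Phi_\varepsilon,g_\varepsilon$ be given by Theorem~\ref{th:JS} for $I$. By the Arzel\`a--Ascoli theorem, we may assume that $g_\varepsilon$ converges and that $W_\varepsilon$ converges locally uniformly. The budget sets depend continuously on the commission, so by \eqref{eq:close} the limit solves \eqref{eq:Bell} for $R^0$. By Lemma~\ref{lm:unique}, after multiplying all $W_\varepsilon$ by one constant, we have $g_\varepsilon\to g_0$ and $W_\varepsilon(x)\to W_0(\bar x)$.

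For $z\in\R^I$, let $\underline z_\Gamma:=\min_{i\in I\cap\Gamma}z_i$. Suppose that $x_\varepsilon\to x\ne0$ and $z_\varepsilon\in Z_\varepsilon(x_\varepsilon)$. Then every limit point $\underline z$ of $\underline z_\varepsilon$ satisfies
\begin{equation}\label{eq:limit}
\ip{\underline z}\cdot\ge W_0\ \text{ on }\R^2_+,\qquad\ip{\underline z}{\bar x}=W_0(\bar x).
\end{equation}
For the inequality, test $z_\varepsilon$ on positions concentrated on the cheapest asset of each group. The equality then follows from $\ip{\underline z_\varepsilon}{\bar x_\varepsilon}\le\ip{z_\varepsilon}{x_\varepsilon}=W_\varepsilon(x_\varepsilon)$.

\medskip
\textsc{Step 2.} We define prices for the excluded assets. On the compact set
\[
\Y:=\{y\in\R^I_+:\bar y\in\N,\ W_0(\bar y)=1\},
\]
put $z^0(y):=\nabla\Phi_0(\bar y)/g_0$. Consider the pairs $i\in I$, $j\notin I$ which lie in a common group $\Gamma$. If $z^0_A/z^0_B$ is an endpoint of $[1/\kappa,\kappa]$, then $\bar y\in\{y^A,y^B\}$ by Lemma~\ref{lm:base}(ii), so $\Xi_{ij}(y)\le-1$ by \eqref{eq:Xi}. Hence, on the compact part of $\Y$ where some $\Xi_{ij}\ge-\frac12$, this ratio stays in a compact subset of $(1/\kappa,\kappa)$. So there is a continuous $h\ge0$, with compact support in $(1/\kappa,\kappa)$, such that for all these pairs
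\begin{equation}\label{eq:h}
\Xi_{ij}(y)-z^0_\Gamma(y)\,h\big(z^0_A(y)/z^0_B(y)\big)\le-\tfrac12,\qquad y\in\Y .
\end{equation}
If $\kappa=1$, we take $h=0$. Writing $h[z]:=h(\underline z_A/\underline z_B)$, we set
\[
\chi_j(z):=\underline z_{\Gamma(j)}\,(1+\varepsilon h[z]),\qquad j\notin I .
\]
For small $\varepsilon$, the extended vector belongs to the cone $\C$ for $\kappa_\varepsilon$. Indeed, if $h[z]=0$, then $\chi_j(z)$ is one of the coordinates of $z$. Otherwise, $\underline z_{\Gamma(j)}/\min_iz_i$ is bounded by a constant smaller than $\kappa$.

\medskip
\textsc{Step 3.} We verify \eqref{eq:excl} for all small $\varepsilon$. Suppose that it fails, along a subsequence, for some $j$ and $z_\varepsilon\in Z_\varepsilon$, with $y_\varepsilon,\zeta_\varepsilon,w_\varepsilon$ from Lemma~\ref{lm:prices}. Let $\Gamma=\Gamma(j)$. We may assume that $y_\varepsilon\to y$ and that the minimum defining $\underline z_{\varepsilon,\Gamma}$ is attained at a fixed $i$. By \eqref{eq:super}, we have $\E[w_\varepsilon R_i\underline\zeta_{\varepsilon,\Gamma}]\le\underline z_{\varepsilon,\Gamma}$. So the failure of \eqref{eq:excl} gives
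\begin{equation}\label{eq:fail}
0<\frac1\varepsilon\E\big[w_\varepsilon(R_j-R_i)\underline\zeta_{\varepsilon,\Gamma}\big]
+\E\big[w_\varepsilon R_j\underline\zeta_{\varepsilon,\Gamma}\,h[\zeta_\varepsilon]\big]
-\underline z_{\varepsilon,\Gamma}\,h[z_\varepsilon].
\end{equation}

Passing to the limit in $W_\varepsilon(y_\varepsilon)=1$ and $\Phi_\varepsilon(y_\varepsilon)=g_\varepsilon$, we obtain $W_0(\bar y)=1$ and $g_0=\M[W_0(\bar y\cdot R^0)]\le\Phi_0(\bar y)$. By Lemma~\ref{lm:base}(ii), $y\in\Y$. The smooth function $\Phi_0/g_0$ touches $W_0$ from below at $\bar y$, so \eqref{eq:limit} yields $\underline z_\varepsilon\to z^0(y)$.

For decisive $R$, the aggregate of $y\cdot R$ lies in the interior of $\T_V$, where $W_0=\ip{z^V}\cdot$. The decisive vectors form a compact set. So, by \eqref{eq:limit}, uniformly on this set,
\[
\underline\zeta_\varepsilon(R)\to z^V,\qquad h[\zeta_\varepsilon(R)]\to0,\qquad
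w_\varepsilon(R)\to g_0^{-\gamma}\ip{z^V}{y\cdot R}^{\gamma-1}.
\]
Both integrands in \eqref{eq:fail} are bounded by a constant multiple of $\omega$. By \eqref{eq:close}, we may therefore replace $P_\varepsilon$ by $Q_\varepsilon$ at the cost $o(1)$. The second term of \eqref{eq:fail} then tends to $0$. In the first term, the two components of $Q_\varepsilon$ contribute $L_\Gamma(\varphi_j-\varphi_i)(\kappa,\bar y)$ and $\partial_jH(y)-\partial_iH(y)$ in the limit. So the right-hand side of \eqref{eq:fail} tends to the left-hand side of \eqref{eq:h}, which is negative. This contradiction proves \eqref{eq:excl}, and Lemma~\ref{lm:excl} applies.
\end{proof}

\subsection{The L\'evy market}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\gamma\le0$, and let the waiting times satisfy {\rm($\mathcal A2$)} and $\E[e^{a\eta}]<\infty$ for some $a>0$. Let $C_1,\ldots,C_m$ be pairwise disjoint compact subsets of $[0,1)$. Let $I_1,\ldots,I_m\subset D$, and assume that there is a partition $D=A\cup B$ such that every $I_k$ meets both $A$ and $B$. Then there is a compound Poisson log-price process satisfying {\rm($\mathcal A1$)}, {\rm($\mathcal A3$)} and {\rm($\mathcal A4$)} whose selection is $I_k$ at every $c\in C_k$, $k=1,\ldots,m$.
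\end{theorem}
\begin{proof}
Let $Q'_\varepsilon:=(1-\varepsilon^2)Q_\varepsilon+\varepsilon^2Q^{\rm LN}$, where $Q^{\rm LN}$ is the law of $d$ independent standard log-normal variables. At the jump times of a Poisson process with intensity $\theta$, multiply the prices by independent vectors with the law $Q'_\varepsilon$. Then ($\mathcal A1$) holds, and the log-normal component gives ($\mathcal A4$).

Let $N$ be the number of jumps in $(0,\eta]$, and let $P_\varepsilon$ be the law of $R$ given $N\ge1$. The function $\omega$ is submultiplicative. So, with $\varrho:=\int\omega\,dQ'_\varepsilon\in[1,\infty)$,
\[
\int\omega\,d|P_\varepsilon-Q'_\varepsilon|\le\frac{2\,\E[\varrho^N;N\ge2]}{\mathbb P[N\ge1]}
\le\frac{\E[(\theta\varrho\eta)^2e^{\theta\varrho\eta}]}{\E[1-e^{-\theta\eta}]}\to0,\qquad\theta\to0 .
\]
Choose $\theta=\theta(\varepsilon)$ such that this is at most $\varepsilon^2$. Then ($\mathcal A3$) and \eqref{eq:close} hold. For small $\varepsilon$, Propositions~\ref{pr:needed} and~\ref{pr:enough} and the monotonicity of $g_c$ show that, under $P_\varepsilon$, the selection at every $c\in C_k$ is $I_k$. The law of $R$ is a mixture of $\delta_{\mathbf 1}$ and $P_\varepsilon$, so Lemma~\ref{lm:lazy} concludes the proof.
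\end{proof}

If $\eta$ has all exponential moments, for instance if $\eta\equiv1$, this market satisfies ($\mathcal A3$) for all risk parameters at once, as required in \cite{JS}.

\begin{corollary}\label{cor:class}
Let $\gamma$, $\eta$, and non-empty sets $C_1,\ldots,C_m$ be as in Theorem~\ref{th:main}, and let $I_1,\ldots,I_m\subset D$ be non-empty. Assume that $m=2$, or that the sets $I_k$ have a common element. Then the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some market satisfying {\rm($\mathcal A1$)--($\mathcal A4$)} has the selection $I_k$ at every $c\in C_k$, for all $k$;
\item either every $I_k$ has at least two elements, or all $I_k$ are the same singleton.
\end{enumerate}
\end{corollary}
\begin{proof}
If (i) holds and some $I_k=\{i\}$, then $\lambda_c(\{i\})=\lambda_c(D)$ for all $c$, by Theorem~\ref{th:single}. By \eqref{eq:sel}, every selection equals $\{i\}$.

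Conversely, let every $I_k$ have at least two elements. If $i$ is a common element, take $A=\{i\}$. If $m=2$, choose a pair of assets in each $I_k$; a graph with at most two edges is bipartite, which gives the partition. In both cases Theorem~\ref{th:main} applies.

Finally, let all $I_k$ equal $\{i\}$. Take $S_i\equiv1$. Let the other log-prices be independent compound Poisson processes with a small intensity and with Gaussian jumps of mean $-1$ and variance $1$. Then $\E[R_j]<1$ for $j\ne i$. Since $\M\le\E$, we get $g_c(J)<1=g_c(\{i\})=g_c(D)$ whenever $i\notin J$.
\end{proof}

\begin{remark}
We do not know whether the partition in Theorem~\ref{th:main} is needed in general. The smallest case not covered consists of the three sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. Also, the markets constructed above have large jumps and nearly identical assets, and the theorem gives no lower bound on the loss caused by a wrong selection.
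\end{remark}

\section{Examples}\label{S:ex}

\begin{example}[Alternating selections]
Fix $\gamma\le0$ and let $\eta\equiv1$. Among the commissions of $0,1,\ldots,100$ basis points, let $C_1$ contain the even ones and $C_2$ the odd ones. For $d=3$, take $I_1=\{1,2,3\}$, $I_2=\{1,2\}$, and $A=\{1\}$. By Theorem~\ref{th:main}, there is a market in which the third asset is indispensable at every even level and useless at every odd level. For $d=4$, take $I_1=\{1,2\}$, $I_2=\{3,4\}$, and $A=\{1,3\}$. Then every additional basis point replaces the whole selection. Neither effect can occur for $d=2$, where Theorem~\ref{th:single} shows that the selection does not depend on $c$.
\end{example}

\begin{example}[High commissions force diversification]
Let $\gamma=0$ and $d\ge2$. Assume ($\mathcal A4$), and suppose that all the assets have the same expected log-return. If $\pi_j=0$, then $r_j-\ip\pi r$ is centred and non-constant, so $\E[e^{r_j-\ip\pi r}]>1$. By Theorem~\ref{th:kelly}(ii), the selection at all high commissions is the whole of $D$.

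The frictionless selection may be much smaller. Consider a Black--Scholes market with $\eta\equiv1$ and
\[
r_1=X+\varepsilon X_1,\qquad r_2=-X+\varepsilon X_2,\qquad r_j=\varepsilon X_j\quad(j\ge3),
\]
where $X,X_1,\ldots,X_d$ are independent standard normal variables and $\varepsilon>0$. Let $\pi^*:=(\frac12,\frac12,0,\ldots,0)$. By symmetry, $\E[R_i/\ip{\pi^*}R]=1$ for $i=1,2$. For $j\ge3$, we have $\E[R_j/\ip{\pi^*}R]\to\E[1/\cosh X]<1$ as $\varepsilon\to0$. By \eqref{eq:tangent} and strict concavity, $\pi^*$ is the unique maximiser of $\E[\ln\ip\pi R]$ for small $\varepsilon$. So the selection is $\{1,2\}$ at $c=0$, and it consists of all $d$ assets when $c$ is close to $1$.
\end{example}

\end{document}
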